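\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathbb{L}^p}
\newcommand{\Hc}{\stackrel{H^c}{\longrightarrow}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title[Shape Stability of Neumann Control Problems]{Shape Stability of Neumann Control Problems on Domains with Boundedly Many Handles and Linearly Connected Complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stability of Neumann problems in $W^{1,p}$, $1<p<\infty$, along uniformly bounded open subsets of $\R^N$ that converge in the Hausdorff complementary topology. We assume that their first Betti numbers are bounded and that their complements are uniformly linearly locally connected up to dimension $N-3$. The second assumption is void in the plane. For $p\le N$ we prove that stability is equivalent to convergence of the volumes. For $p>N$ it is equivalent to convergence of the volumes together with an explicit condition on the necks that close in the limit. This extends the planar theorems of Bucur--Varchon and Dal Maso--Ebobisse--Ponsiglione to all dimensions and exponents. For these perturbations and $p\ge2$, we then characterize the Mosco-stability of optimal control in solenoidal coefficients for a Neumann problem coupled with a Hammerstein equation, under structural assumptions on the latter.
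\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to decide, in geometric terms, when a Neumann problem and an associated optimal control problem (OCP) are stable under rough perturbations of the domain $\Omega\subset\R^N$. The OCP is
\begin{equation}\label{0.1}
I_\Omega(\U,y,z)=\int_\Omega|z-z_d|^p\,dx\longrightarrow\inf
\end{equation}
subject to
\begin{gather}
z+BF(y,z)=g\quad\text{in }\Omega,\label{0.2}\\
-\Div\big(\U[(\nabla y)^{p-2}]\nabla y-f_1\big)+|y|^{p-2}y=f_0\quad\text{in }\Omega,\label{0.3}\\
\U\in U_{ad},\qquad y\in W^{1,p}(\Omega).\label{0.4}
\end{gather}
Here \eqref{0.3} carries its natural boundary condition, and $U_{ad}$ is a class of solenoidal matrices. Kupenko and Manzo \cite{KM} gave sufficient conditions for the stability of the Dirichlet version of this problem and left the Neumann version open. The main difficulty is to recognize when the spaces $W^{1,p}(\Omega_n)$ converge to $W^{1,p}(\Omega)$ in the sense of Mosco.

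In the plane there is a classical answer, parallel to the Dirichlet theorem of \v Sver\'ak \cite{Sv}. Suppose that $\Omega_n\to\Omega$ in the Hausdorff complementary topology and that the number of holes is bounded. Chambolle and Doveri \cite{CD} proved stability for $p=2$ when the boundaries have bounded length and boundedly many components. Bucur and Varchon \cite{BV} showed that the exact condition is $|\Omega_n|\to|\Omega|$. Dal Maso, Ebobisse and Ponsiglione \cite{DEP} extended this to $1<p\le2$ and observed that it fails for $p>2$. For $p>2$, Ebobisse and Ponsiglione \cite{EP} gave a sufficient condition for a related mixed problem and analyzed examples of instability.

These works rest on planar tools, such as conformal maps and conjugate functions. For $N\ge3$ the number of components of the complement is not the relevant quantity, as the Neumann sieve \cite{Mu} shows. The geometric results known to us assume uniform cone, extension or flatness properties \cite{Ch,DL,LM}, or boundaries assembled from uniformly regular pieces \cite{Gi,MR,FR}.

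We show that the planar theory holds in every dimension under two assumptions (Definition \ref{def:T}). The first is a bound on the number of handles, $\dim H_1(\Omega_n;\mathbb Z_2)\le m$. The second is that the complements are uniformly linearly locally connected up to dimension $N-3$. For $N=2$ this is exactly the class of sets with at most $m$ holes. For $N=3$ the second assumption says that nearby points of the complement are joined in it by a path whose diameter is comparable to their distance. Cracks, fractal boundaries and thin tubular necks are allowed, and the limit may be disconnected. In this class we prove the following (Theorem \ref{th:main}).
\begin{itemize}
\item For $1<p\le N$, Mosco convergence holds if and only if $|\Omega_n|\to|\Omega|$.
\item For $p>N$, it holds if and only if $|\Omega_n|\to|\Omega|$ and
\[
\int_{\gamma_n}\dist(x,\partial\Omega_n)^{-\frac{N-1}{p-1}}\,d\ell\longrightarrow\infty
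\]
along all shortcuts. A shortcut is a sequence of curves $\gamma_n\subset\Omega_n$ joining two fixed points of $\Omega$, with lengths bounded by a number smaller than the inner distance of these points in $\Omega$.
\item The volumes converge whenever the areas of $\partial\Omega_n$ are bounded.
\end{itemize}
To our knowledge, the criterion for $p>N$ is new also in the plane. In $\R^3$ neither of the two assumptions can be dropped. We do not identify the limit problem in the unstable case.

The proof has two parts. A homological argument shows that all short curves between two given points follow one of boundedly many \emph{channels}. We then place a weight of small $L^p$-norm on the channels of large resistance, and extend functions by means of the weighted distance. Channels are modelled on the separation and Gehring--Hayman properties of Gromov hyperbolic domains \cite{BK,BHK}, and our criterion covers those domains too. Along the way we prove a density theorem that extends, for $p>1$, those of Koskela, Rajala and Zhang \cite{KZ,KRZ}. Density was used to obtain planar stability in \cite{GT}. For quantitative duality between a set and its complement, see \cite{Va}.

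Section \ref{s3} sets up the OCP, and Section \ref{s4} contains the geometric results. Section \ref{s5} shows that the same conditions characterize the Mosco-stability of \eqref{0.1}--\eqref{0.4}. This answers the question of \cite{KM} for the perturbations above, under the assumptions on \eqref{0.2} stated in Sections \ref{s3} and \ref{s5}.

\section{Notation and preliminaries}\label{s2}

We fix a bounded open set $D\subset\R^N$, $N\ge2$, and conjugate exponents $1<p,q<\infty$. We put
\[
s=\frac{N-1}{p-1},\qquad\text{so that}\qquad N-sp=1-s=q\Big(1-\frac Np\Big).
\]
The sets $\Omega$, $\Omega_n$ are open subsets of $D$, and $d=\dist(\cdot,\Omega^c)$, $d_n=\dist(\cdot,\Omega_n^c)$, with complements taken in $\R^N$. Balls $B(x,r)$ are closed. Curves are rectifiable, and $\ell(\gamma)$ denotes length. The inner distance $\lambda_\Omega(a,b)\in[0,\infty]$ is the infimum of the lengths of curves from $a$ to $b$ in $\Omega$, where $\inf\emptyset=\infty$.

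A compact set $S$ has zero $p$-capacity if there are $\psi_k\in C_0^\infty(\R^N;[0,1])$, each equal to $1$ near $S$, with $\psi_k\to0$ in $W^{1,p}(\R^N)$. We write $S_\eta=\{\dist(\cdot,S)<\eta\}$.

\subsection{Convergence of sets}
We write $\Omega_n\Hc\Omega$ if $d_n\to d$ uniformly. Then each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$, so $|\Omega\setminus\Omega_n|\to0$. Extending $u$ and $\nabla u$ by zero, we regard $W^{1,p}(\Omega)$ as a closed subspace of $\LL=L^p(D;\R^{1+N})$.

\begin{definition}
The spaces $W^{1,p}(\Omega_n)$ \emph{Mosco converge} to $W^{1,p}(\Omega)$ if
\begin{enumerate}
\item[$(M_1)$] each $u\in W^{1,p}(\Omega)$ is the strong limit in $\LL$ of some $u_n\in W^{1,p}(\Omega_n)$;
\item[$(M_2)$] all weak limits in $\LL$ of subsequences $u_{n_k}\in W^{1,p}(\Omega_{n_k})$ lie in $W^{1,p}(\Omega)$.
\end{enumerate}
\end{definition}

The \emph{resistance} of a curve $\gamma\subset\Omega_n$ is $R_n(\gamma)=\int_\gamma d_n^{-s}\,d\ell$. Our criterion consists of two conditions:
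\begin{enumerate}
\item[(V)] $|\Omega_n|\to|\Omega|$;
\item[(R)] for all $a,b\in\Omega$ and $t<\lambda_\Omega(a,b)$,
\[
M_n(a,b,t):=\inf\{R_n(\gamma):\gamma\text{ joins }a\text{ to }b\text{ in }\Omega_n,\ \ell(\gamma)\le t\}\to\infty .
\]
\end{enumerate}

\begin{lemma}\label{l:easy}
Let $\Omega_n\Hc\Omega$. Then $(M_2)$ is equivalent to {\rm(V)}. If $p\le N$, then {\rm(R)} holds.
\end{lemma}
\begin{proof}
Condition (V) means that $|\Omega_n\setminus\Omega|\to0$. This forces weak limits to vanish outside $\Omega$, and test functions identify the gradient inside $\Omega$. For the converse, apply $(M_2)$ to $u_n=1$.

If $p\le N$, then $s\ge1$. Since $d_n$ is $1$-Lipschitz, a curve starting at $a$ satisfies $R_n(\gamma)\ge\int_{\min_\gamma d_n}^{d_n(a)}r^{-s}\,dr$. So a bound on the resistance bounds $d_n$ from below on $\gamma$. For large $n$ such a curve lies in $\Omega$, and its length is at least $\lambda_\Omega(a,b)$.
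\end{proof}

All singular chains and homology groups below have coefficients in $\mathbb Z_2$.

\begin{definition}\label{def:T}
Let $m\ge0$ and $\kappa\ge1$. The class $\mathcal T_{m,\kappa}(D)$ consists of the open sets $\Omega\subset D$ such that
\begin{enumerate}
\item[$(T_1)$] $\dim H_1(\Omega)\le m$;
\item[$(T_2)$] for $x\in\Omega^c$, $0<r\le1/\kappa$ and $0\le j\le N-3$, every reduced $j$-cycle in $\Omega^c\cap B(x,r)$ bounds in $\Omega^c\cap B(x,\kappa r)$.
\end{enumerate}
\end{definition}

For $N=2$, condition $(T_2)$ is void, and $(T_1)$ says that $\Omega^c$ has at most $m+1$ components.

\subsection{Whitney cubes}
Let $\W$ be a Whitney decomposition of $\Omega$ \cite[Chapter VI]{St}. It is a locally finite cover of $\Omega$ by closed cubes $Q$ with disjoint interiors, such that $r_Q\le d\le5r_Q$ on $Q$, where $r_Q=\operatorname{diam}Q$. The sets $Q^*=\{\dist(\cdot,Q)\le r_Q/2\}$ lie in $\Omega$ and have overlap bounded in terms of $N$. We denote by $\W(E)$ the family of cubes meeting $E$, and by $\W_n$ a Whitney decomposition of $\Omega_n$. We use two elementary facts.
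\begin{enumerate}
\item[$(W_1)$] Two points of a continuum (a compact connected set) $\Gamma\subset\Omega$ are joined by a polygonal line whose sides lie in distinct cubes of $\W(\Gamma)$.
\item[$(W_2)$] Every curve in $\Omega$ has an inscribed polygonal line, with the same endpoints, whose sides lie in distinct cubes.
\end{enumerate}
For $(W_1)$, take a shortest chain of intersecting cubes. For $(W_2)$, pass from each vertex to the last point of the curve that shares a cube with it.

Given $\Lambda\ge1$, put $\widehat Q=\{\dist(\cdot,Q)\le6\Lambda r_Q\}$. The inequality in the next lemma is well known \cite{Bo}.

\begin{lemma}\label{l:boj}
For $1<r<\infty$ and $c_Q\ge0$,
\[
\int\Big(\sum_{Q\in\W}c_Q\chi_{\widehat Q}\Big)^r dx\le C(N,r,\Lambda)\sum_{Q\in\W}c_Q^r|Q|.
\]
If $\widehat Q$ meets $\{d\ge\tau\}$, where $\tau>0$, then $r_Q\ge\tau/(11\Lambda)$. The number of such cubes is bounded in terms of $N,\Lambda,\tau$ and $|D|$.
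\end{lemma}
\begin{proof}
We have $\int_{\widehat Q}|\psi|\le C\int_Q\mathcal M\psi$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. The inequality follows by duality and the maximal theorem. The remaining claims follow from $d\le11\Lambda r_Q$ on $\widehat Q$.
\end{proof}

The next lemma is McShane's extension for a weighted distance.

\begin{lemma}\label{l:ext}
Let $\rho\ge0$ be Borel and locally bounded in $\Omega$, and let $Z\subset\Omega$ be finite. Suppose that $u:Z\to[-1,1]$ satisfies
\begin{equation}\label{ug}
|u(a)-u(b)|\le\int_\gamma\rho\,d\ell
\end{equation}
for all $a,b\in Z$ and all curves $\gamma\subset\Omega$ joining them. Then $u$ has an extension $v:\Omega\to[-1,1]$ that satisfies \eqref{ug} for all $a,b\in\Omega$. In particular, $v$ is locally Lipschitz and $|\nabla v|\le\rho$ a.e.
\end{lemma}
\begin{proof}
Let $v(x)$ be the minimum of $1$ and $\inf\big(u(a)+\int_\gamma\rho\,d\ell\big)$, the infimum being over $a\in Z$ and curves $\gamma\subset\Omega$ from $a$ to $x$.
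\end{proof}

For $0<\theta\le1/10$, let $T_\theta v(x)$ be the mean of $v$ over $B(x,\theta d(x))$. By H\"older's inequality,
\begin{equation}\label{av}
|T_\theta v|\le C_\theta\,r_Q^{-N/p}\|v\|_{L^p(Q^*)}\quad\text{on }Q,
\end{equation}
with $C_\theta$ independent of $\Omega$.

\begin{lemma}\label{l:av}
Let $v\in W^{1,p}(\Omega)$. Then $T_\theta v$ is locally Lipschitz, $|\nabla T_\theta v|\le(1+\theta)T_\theta|\nabla v|$ a.e., and $T_\theta v\to v$ in $W^{1,p}(\Omega)$ as $\theta\to0$.
\end{lemma}
\begin{proof}
The value $T_\theta v(x)$ is the mean of $v(x+\theta d(x)w)$ over $|w|\le1$. The maps $x\mapsto x+\theta d(x)w$ send $\Omega$ into itself and are bi-Lipschitz with constants $1\pm\theta$. Hence the operators $T_\theta$ are uniformly bounded on $L^p(\Omega)$ and converge strongly to the identity. The mean of $v$ over $B(x,r)$ is a $C^1$ function of $(x,r)$ for $0<r<d(x)$. The chain rule gives $|\nabla T_\theta v-T_\theta\nabla v|\le\theta T_\theta|\nabla v|$, and all claims follow.
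\end{proof}

\section{Setting of the control problem and existence of solutions}\label{s3}

In this section $p\ge2$. For $\zeta\in\R^N$ let $[\zeta^{p-2}]=\operatorname{diag}(|\zeta_1|^{p-2},\dots,|\zeta_N|^{p-2})$. Fix $0<\alpha\le\beta$, functions $0\le\xi_1\le\xi_2$ in $L^\infty(D)$, and compact convex sets $K_j\subset W^{-1,q}(D)$. Following \cite{KM}, we let $U_{ad}$ consist of the measurable symmetric matrices $\U=[a_{ij}]$, with columns $\U^1,\dots,\U^N$, such that $\Div\U^j\in K_j$ and, a.e.\ in $D$,
\begin{gather*}
|a_{ij}|\le\beta,\qquad\xi_1\le a_{ij}\le\xi_2,\qquad \U[\zeta^{p-2}]\zeta\cdot\zeta\ge\alpha\sum_i|\zeta_i|^p,\\
\U\big([\zeta^{p-2}]\zeta-[\eta^{p-2}]\eta\big)\cdot(\zeta-\eta)\ge0\qquad(\zeta,\eta\in\R^N).
\end{gather*}
We assume $U_{ad}\ne\emptyset$. This set is weakly-$*$ compact. Along a weakly-$*$ convergent sequence in $U_{ad}$, the divergences converge strongly in $W^{-1,q}(D)$.

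\begin{remark}\label{r:diag}
For $p>2$, differentiating the last inequality at the $j$th basis vector gives $h_j\sum_ia_{ij}h_i\ge0$ for all $h\in\R^N$. So $\U$ is diagonal, with $a_{ii}\ge\alpha$. For $p=2$ it is uniformly positive definite. In both cases the left side of that inequality is at least $c|\zeta-\eta|^p$, with $c>0$ independent of $\U$. Moreover,
\[
\|(v,w)\|_\U^p=\int_D\big(|v|^p+\U[w^{p-2}]w\cdot w\big)\,dx
\]
defines an equivalent uniformly convex norm on $\LL$.
\end{remark}

Let $f=(f_0,f_1)\in L^q(D;\R^{1+N})$. The \emph{state} $y=y_{\Omega,\U}\in W^{1,p}(\Omega)$ is the unique solution of
\begin{equation}\label{state}
\int_\Omega\big(\U[(\nabla y)^{p-2}]\nabla y\cdot\nabla v+|y|^{p-2}yv\big)dx=\int_\Omega(f_0v+f_1\cdot\nabla v)\,dx
\end{equation}
for all $v\in W^{1,p}(\Omega)$. Its norm is bounded independently of $\Omega$ and $\U$.

Let $g,z_d\in L^p(D)$. We understand \eqref{0.2} as
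\begin{equation}\label{ham}
z+\chi_\Omega B\big(\chi_\Omega F(y,z)\big)=\chi_\Omega g\quad\text{in }L^p(D),
\end{equation}
and denote its set of solutions by $\mathcal Z_\Omega(y)$. Our assumptions are the following.
\begin{enumerate}
\item[$(H_1)$] $B:L^q(D)\to L^p(D)$ is bounded and linear, and $\langle\nu,B\nu\rangle\ge0$ for all $\nu$.
\item[$(H_2)$] $F:L^p(D)\times L^p(D)\to L^q(D)$ is continuous and bounded on bounded sets. For each $r$ there is $r'$ such that $\langle F(y,z),z-h\rangle>0$ whenever $\|y\|,\|h\|\le r$ and $\|z\|>r'$.
\item[$(H_3)$] If $y_n\to y$, $z_n\rightharpoonup z$ and $\limsup\langle F(y_n,z_n),z_n-z\rangle\le0$, then $z_n\to z$.
\end{enumerate}
They differ from the assumptions of \cite{KM}, but cover its model $F(y,z)=|y|^{p-2}y+|z|^{p-2}z$. They require neither monotonicity of $F$ nor a right inverse of $B$. A triplet $(\U,y,z)$ is \emph{admissible} if $\U\in U_{ad}$, $y=y_{\Omega,\U}$ and $z\in\mathcal Z_\Omega(y)$.

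\begin{proposition}\label{p:ham}
Under $(H_1)$--$(H_3)$ the set $\mathcal Z_\Omega(y)$ is nonempty. If $|\Omega_n\triangle\Omega|\to0$, $y_n\to y$ in $L^p(D)$ and $z_n\in\mathcal Z_{\Omega_n}(y_n)$, then a subsequence of $z_n$ converges strongly to an element of $\mathcal Z_\Omega(y)$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The next result adapts the compensated compactness argument for solenoidal controls used in \cite{KM}.

\begin{proposition}\label{p:state}
Assume $\Omega_n\Hc\Omega$, $(M_1)$ and $(M_2)$. If $\U_n\to\U$ weakly-$*$ in $U_{ad}$, then $y_{\Omega_n,\U_n}\to y_{\Omega,\U}$ strongly in $\LL$.
\end{proposition}
\begin{proof}
Choose $w_n\in W^{1,p}(\Omega_n)$ converging strongly to $y=y_{\Omega,\U}$, and put $e_n=y_{\Omega_n,\U_n}-w_n$. It suffices to treat subsequences along which $e_n\rightharpoonup e\in W^{1,p}(\Omega)$. For $\varphi\in C_0^\infty(\Omega)$ and large $n$,
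\[
\int\varphi\,\U_n^j\cdot\nabla e_n\,dx=-\langle\Div\U_n^j,\varphi e_n\rangle-\int e_n\,\U_n^j\cdot\nabla\varphi\,dx .
\]
The divergences converge strongly, and $e_n\to e$ in $L^p_{loc}(\Omega)$, so we can pass to the limit. Since $|\Omega_n\setminus\Omega|\to0$, it follows that $\U_n\nabla e_n\rightharpoonup\U\nabla e$ in $L^p(D;\R^N)$. Remark \ref{r:diag} and the state equation give
\[
c\|e_n\|_{\LL}^p\le\int_D\big((f_0-|w_n|^{p-2}w_n)e_n+f_1\cdot\nabla e_n-[(\nabla w_n)^{p-2}]\nabla w_n\cdot\U_n\nabla e_n\big)dx .
\]
Each term pairs a strongly convergent sequence with a weakly convergent one. The limit is zero by \eqref{state} with $v=e$.
\end{proof}

\begin{theorem}
Under $(H_1)$--$(H_3)$, problem \eqref{0.1}--\eqref{0.4} has a solution on every open set $\Omega\subset D$.
\end{theorem}
\begin{proof}
Apply Propositions \ref{p:ham} and \ref{p:state}, with $\Omega_n=\Omega$, to a minimizing sequence.
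\end{proof}

\section{Domain perturbations for the Neumann problem}\label{s4}

In this section $1<p<\infty$. We first isolate the property on which the analysis rests.

\begin{definition}\label{def:ch}
Let $\Lambda\ge1$. A curve $\gamma\subset\Omega$ \emph{follows} a continuum $\Gamma$ if
\begin{equation}\label{follow}
\dist(x,\gamma)\le\Lambda\min\{d(x),\ell(\gamma)\}\qquad\text{for all }x\in\Gamma .
\end{equation}
A pair $a,b\in\Omega$ is \emph{$\Lambda$-channelled} in $\Omega$ if there are at most $\Lambda$ continua in $\Omega$, each containing $a$ and $b$, such that every curve from $a$ to $b$ in $\Omega$ of length at most $1/\Lambda$ follows one of them. These continua are the \emph{channels} of the pair.
\end{definition}

This property persists when $\Lambda$ is increased. As in \cite{Gi}, we allow an exceptional set of zero capacity.

\begin{definition}\label{def:adm}
The sets $\Omega_n$ form an \emph{admissible perturbation} of $\Omega$ if $\Omega_n\Hc\Omega$ and there is a compact, possibly empty, set $S$ of zero $p$-capacity with the following property. For each $\eta>0$ there is $\Lambda$ such that, for all large $n$, all pairs in $\Omega_n\setminus S_\eta$ are $\Lambda$-channelled in $\Omega_n$.
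\end{definition}

\begin{remark}\label{r:hyp}
Suppose that all components of all $\Omega_n$ are Gromov hyperbolic in the quasihyperbolic metric, with a common constant. By \cite{BHK} (see also \cite[Lemma 2.1]{KRZ}) there is a common $C$ with the following property. A quasihyperbolic geodesic $\Gamma$ from $a$ to $b$ has length at most $C\lambda_{\Omega_n}(a,b)$, and every curve from $a$ to $b$ in $\Omega_n$ meets $B(x,Cd_n(x))$ for each $x\in\Gamma$. So $\Gamma$ serves as a single channel, and $H^c$-convergent sequences of this kind are admissible. Examples are uniformly quasiconformal images of a ball.
\end{remark}

\subsection{Handles and channels}
We use mod $2$ intersection numbers \cite[Chapter VII, \S4]{Do}. Let $\gamma$ be a curve from $a$ to $b\neq a$, and let $c$ be an $(N-1)$-chain in $\R^N\setminus\{a,b\}$ whose boundary misses $\gamma$. The number $c\cdot\gamma\in\mathbb Z_2$ is additive in $c$ and has these standard properties.
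\begin{enumerate}
\item[$(I_1)$] It vanishes if $c$ misses $\gamma$, or if $c$ bounds in $\R^N\setminus\{a,b\}$.
\item[$(I_2)$] It equals $1$ if $c=\partial U$, where $U$ is a finite union of $N$-simplices of a triangulation, $a\in\operatorname{int}U$ and $b\notin U$.
\item[$(I_3)$] If $\partial c$ lies in $\Omega^c$, the curves $\gamma,\gamma'\subset\Omega$ join $a$ to $b$, and $\gamma+\gamma'$ bounds in $\Omega$, then $c\cdot\gamma=c\cdot\gamma'$.
\end{enumerate}

\begin{theorem}\label{th:top}
There is $\Lambda=\Lambda(N,m,\kappa)$ such that every pair of points of every $\Omega\in\mathcal T_{m,\kappa}(D)$ is $\Lambda$-channelled.
\end{theorem}
\begin{proof}
Put $A_0=1$, $A_j=\kappa(A_{j-1}+1)+1$, $A=A_{N-2}$ and $\Lambda=\max\{2^m,6\kappa A\}$. If $a=b$, the channel is $\{a\}$, so let $a\ne b$.

Call two curves from $a$ to $b$ in $\Omega$ equivalent if their sum bounds in $\Omega$. By $(T_1)$ there are at most $2^m$ classes. Fix a class $\mathcal K$ with $\ell_0:=\inf_{\gamma\in\mathcal K}\ell(\gamma)\le1/\Lambda$. Since $\ell_0\ge|a-b|>0$, we can choose $\gamma_0\in\mathcal K$ with $\ell(\gamma_0)<2\ell_0$. Set
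\[
G=\{x\in B(a,5\ell_0):\ \dist(x,\gamma)\le\Lambda d(x)\text{ for all }\gamma\in\mathcal K\}.
\]
This set is compact and contains $a$ and $b$. It lies in $\Omega$, because a point of $G$ with $d=0$ would lie on $\gamma_0$. For $x\in G$ and $\gamma\in\mathcal K$ we also have $\dist(x,\gamma)\le5\ell_0\le\Lambda\ell(\gamma)$. It therefore suffices to show that $a$ and $b$ lie in one component of $G$, since all curves of $\mathcal K$ follow that component. Suppose that they do not.

\smallskip\noindent\textbf{Step 1. A separating cycle.}
Split $G$ into disjoint compact sets $G_1\ni a$ and $G_2\ni b$. Let $U$ be the union of those $N$-simplices of a fine triangulation of $\R^N$ that meet $G_1$. Then $J=\partial U$ misses $G$, and $J\cdot\gamma_0=1$ by $(I_2)$.

Keeping $U$ fixed, subdivide to mesh at most $h\le\ell_0/\Lambda$. Let $J_h$ be the sum of the $(N-1)$-simplices of $J$ that meet $B(a,4\ell_0)$. The omitted simplices miss $\gamma_0$, so $J_h\cdot\gamma_0=1$. The chain $\partial J_h=\partial(J+J_h)$ lies outside $B(a,4\ell_0)$. Every point $x$ of $J_h$ lies in $B(a,5\ell_0)\setminus G$, and hence
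\begin{equation}\label{small}
\Lambda d(x)<\min\{|x-a|,|x-b|\}\le5\ell_0 .
\end{equation}

Let $\sigma$ be a simplex of $J_h$ or a face of one. Let $x_\sigma$ maximize $d$ on $\sigma$, and put
\[
\delta_\sigma=h+d(x_\sigma),\qquad C_\sigma=\{\dist(\cdot,\sigma)\le A\delta_\sigma\}.
\]
The sets $C_\sigma$ are convex, and both $\delta_\sigma$ and $C_\sigma$ increase with $\sigma$. Moreover,
\begin{equation}\label{carrier}
A\delta_\sigma\le\frac{6A\ell_0}{\Lambda}\le\frac{\ell_0}{\kappa},\qquad
C_\sigma\subset B\big(x_\sigma,Ad(x_\sigma)+(A+1)h\big).
\end{equation}
Take $h$ so small that $(A+1)h<\frac12\dist(\{a,b\},J)$. Since $\Lambda\ge6A$, \eqref{small} and \eqref{carrier} show that every $C_\sigma$ misses $a$ and $b$. If $\sigma$ belongs to $\partial J_h$, then $C_\sigma$ lies outside $B(a,3\ell_0)$, so it misses $\gamma_0$.

\smallskip\noindent\textbf{Step 2. Pushing the $(N-2)$-skeleton into $\Omega^c$.}
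We construct singular chains $\Phi(\sigma)$ with $\partial\Phi(\sigma)=\Phi(\partial\sigma)$. For $j=\dim\sigma\le N-2$, the chain $\Phi(\sigma)$ will lie in $\Omega^c$, within distance $A_j\delta_\sigma$ of $\sigma$.

For a vertex $v$, let $\Phi(v)$ be a nearest point of $\Omega^c$. Now let $1\le j\le N-2$, and let $v$ be a vertex of $\sigma$. By induction, $\Phi(\partial\sigma)$ is a reduced $(j-1)$-cycle in
\[
\Omega^c\cap B\big(\Phi(v),(A_{j-1}+1)\delta_\sigma\big).
\]
The radius is at most $1/\kappa$ by \eqref{carrier}. So $(T_2)$ provides a filling $\Phi(\sigma)$ in $\Omega^c$, within distance $A_j\delta_\sigma$ of $\sigma$. For $j=N-1$, let $\Phi(\sigma)$ be any filling of $\Phi(\partial\sigma)$ in the convex set $C_\sigma$.

Both $\sigma$ and $\Phi(\sigma)$ lie in $C_\sigma$. Filling cycles in these convex sets, by induction on the dimension, gives chains $P(\sigma)$ in $C_\sigma$ with
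\[
\Phi(\sigma)+\sigma=\partial P(\sigma)+P(\partial\sigma).
\]

\smallskip\noindent\textbf{Step 3. Counting intersections.}
Summing, we get $\Phi(J_h)=J_h+\partial P(J_h)+P(\partial J_h)$. By Step 1 and $(I_1)$, the last two terms have intersection number $0$ with $\gamma_0$. Thus $\Phi(J_h)\cdot\gamma_0=1$.

For each $(N-1)$-simplex $\sigma$ of $J_h$, the boundary of $\Phi(\sigma)$ lies in $\Omega^c$, so $\Phi(\sigma)\cdot\gamma_0$ is defined. It equals $1$ for some $\sigma$. By $(I_3)$, for this $\sigma$ we have $\Phi(\sigma)\cdot\gamma=1$ for \emph{every} $\gamma\in\mathcal K$. So all these curves meet $C_\sigma$, and
\[
\dist(x_\sigma,\gamma)\le Ad(x_\sigma)+(A+1)h\qquad\text{for all }\gamma\in\mathcal K .
\]
As $h\to0$, the points $x_\sigma$ accumulate at a point of $J$ that belongs to $G$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:closed}
Let $\Omega_n\Hc\Omega$ and $a,b\in\Omega$. If this pair is $\Lambda$-channelled in $\Omega_n$ for all large $n$, then it is $\Lambda$-channelled in $\Omega$.
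\end{lemma}
\begin{proof}
Along a subsequence, the number of channels is constant and the channels $\Gamma_n^i$ converge in the Hausdorff metric to continua $\Gamma^i$ containing $a$ and $b$. Keep those $\Gamma^i$ that lie in $\Omega$. Let $\gamma\subset\Omega$ join $a$ to $b$, with $\ell(\gamma)\le1/\Lambda$. For some $i$ it follows $\Gamma^i_n$ in $\Omega_n$ for infinitely many $n$. So \eqref{follow} holds on $\Gamma^i$, and this forces $d>0$ on $\Gamma^i$.
\end{proof}

\subsection{Weights on channels}
The following inequality turns sums along a channel into integrals along any curve that follows it.

\begin{lemma}\label{l:key}
Let $\gamma\subset\Omega$ start at $a$, follow a continuum $\Gamma\subset\Omega$, and satisfy $\ell(\gamma)\ge d(a)/4$. Then, for any $c_Q\ge0$,
\[
\sum_{Q\in\W(\Gamma)}c_Qr_Q\le6\Lambda\int_\gamma\sum_{Q\in\W(\Gamma)}c_Q\chi_{\widehat Q}\,d\ell .
\]
\end{lemma}
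\begin{proof}
Let $x\in Q\cap\Gamma$. By \eqref{follow},
\[
r_Q\le d(x)\le d(a)+|x-a|\le(\Lambda+5)\ell(\gamma)\le6\Lambda\ell(\gamma).
\]
Also by \eqref{follow}, some point of $\gamma$ lies within distance $5\Lambda r_Q$ of $x$. A subarc of length $r_Q/(6\Lambda)$ through that point lies in $\widehat Q$. Multiply by $c_Q$ and sum.
\end{proof}

\begin{proposition}\label{p:dense}
If $\Omega$ has an admissible perturbation with exceptional set $S$, then the functions of $W^{1,\infty}(\Omega)$ that vanish near $S$ are dense in $W^{1,p}(\Omega)$.
\end{proposition}
\begin{proof}
For bounded $u\in W^{1,p}(\Omega)$ we have $(1-\psi_k)u\to u$, where $\psi_k$ are the cut-offs of $S$. So it suffices to show that $W^{1,\infty}(\Omega)$ is dense. By truncation, the same cut-offs, Lemma \ref{l:av} and \eqref{av}, we need only approximate locally Lipschitz functions $u$ such that
\[
|u|\le1,\qquad u=0\text{ on }\Omega\cap S_{2\eta}\text{ for some }\eta>0,\qquad\sum_{Q\in\W}c_Q^p|Q|<\infty,
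\]
where $c_Q$ is the Lipschitz constant of $u$ on $Q$. By Lemma \ref{l:closed}, there is $\Lambda\ge1/\eta$ such that all pairs in $\Omega\setminus S_\eta$ are $\Lambda$-channelled. Every curve $\gamma$ in $\R^N$ with endpoints $a,b\in\Omega$ satisfies
\begin{equation}\label{triv}
|u(a)-u(b)|\le2\Lambda\ell(\gamma)\quad\text{if }\ell(\gamma)>1/\Lambda\text{ or }\{a,b\}\cap S_\eta\ne\emptyset .
\end{equation}
Indeed, if $\ell(\gamma)\le1/\Lambda$ and one endpoint is in $S_\eta$, then $u(a)=u(b)=0$.

Let $Z\subset\Omega$ be finite. Let $\mathcal F$ be the finite family of cubes that meet a channel of a pair in $Z\setminus S_\eta$ or a ball $B(a,d(a)/4)$ with $a\in Z$. Put
\[
\rho_Z=6\Lambda\Big(1+\sum_{Q\in\mathcal F}c_Q\chi_{\widehat Q}\Big)\le\rho:=6\Lambda\Big(1+\sum_{Q\in\W}c_Q\chi_{\widehat Q}\Big).
\]
We check \eqref{ug} on $Z$ for the weight $\rho_Z$. If $\ell(\gamma)<d(a)/4$, it follows by integrating the derivative of $u$ along $\gamma$. Otherwise, unless \eqref{triv} applies, $\gamma$ follows a channel $\Gamma$. Then $(W_1)$ gives $|u(a)-u(b)|\le\sum_{Q\in\W(\Gamma)}c_Qr_Q$, and Lemma \ref{l:key} gives \eqref{ug}.

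Since $\rho_Z$ is bounded, Lemma \ref{l:ext} yields $v_Z\in W^{1,\infty}(\Omega)$ with $v_Z=u$ on $Z$, $|v_Z|\le1$ and $|\nabla v_Z|\le\rho$. By Lemma \ref{l:boj}, $\rho$ belongs to $L^p(\Omega)$ and is locally bounded in $\Omega$. Let $Z$ increase to a dense subset of $\Omega$. Then $v_Z\to u$ locally uniformly, hence weakly in $W^{1,p}(\Omega)$. Mazur's lemma finishes the proof.
\end{proof}

\begin{proposition}\label{p:suff}
For an admissible perturbation, {\rm(V)} and {\rm(R)} imply $(M_1)$.
\end{proposition}
\begin{proof}
We must show that the distance in $\LL$ from $u\in W^{1,p}(\Omega)$ to $W^{1,p}(\Omega_n)$ tends to zero. By Proposition \ref{p:dense} and scaling, we may assume that $|u|\le1$, $|\nabla u|\le1$ and $u=0$ on $\Omega\cap S_{2\eta}$. In particular, $|u(a)-u(b)|\le\lambda_\Omega(a,b)$. Take $\Lambda\ge1/\eta$ as in Definition \ref{def:adm}, so that \eqref{triv} holds.

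\smallskip\noindent\textbf{Step 1. The weight.}
Fix a finite set $Z\subset\Omega$. Let $M_n$ be the minimum of $M_n\big(a,b,\frac12|u(a)-u(b)|\big)$ over $a,b\in Z$ with $u(a)\ne u(b)$. By (R), $M_n\to\infty$.

For large $n$, fix channels in $\Omega_n$ for all pairs in $Z\setminus S_\eta$. There are at most $\Lambda(\#Z)^2$ of them. Call a channel $\Gamma$ \emph{thin} if
\[
L(\Gamma):=\sum_{Q\in\W_n(\Gamma)}r_Q^{1-s}\ge M_n .
\]
Define $\rho_n=12\Lambda(k_n+h_n)$, where
\[
k_n=\sum_{Q\in\W_n}\chi_{\widehat Q},\qquad
h_n=\sum_{\Gamma\text{ thin}}\frac1{L(\Gamma)}\sum_{Q\in\W_n(\Gamma)}r_Q^{-s}\chi_{\widehat Q}.
\]
Note that $k_n\ge1$ on $\Omega_n$. Since $N-sp=1-s$, Lemma \ref{l:boj} bounds the $L^p$-norm of the term of $h_n$ corresponding to $\Gamma$ by $CL(\Gamma)^{-1/q}$. Applying that lemma to $k_n$ as well, we get
\begin{equation}\label{norms}
\|h_n\|_{L^p}\to0,\qquad\|k_n\|_{L^{2p}}\le C,
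\end{equation}
with $C$ independent of $n$ and $Z$. By the second part of Lemma \ref{l:boj}, on each set $\{d\ge\tau\}$, $\tau>0$, the functions $k_n$ are eventually uniformly bounded and $h_n\to0$ uniformly. Hence
\begin{equation}\label{locb}
\rho_n\le C(\tau)\quad\text{on }\{d\ge\tau\}\text{ for large }n,
\end{equation}
with $C(\tau)$ independent of $Z$.

\smallskip\noindent\textbf{Step 2. The extension.}
Let $n$ be so large that $0<d_n\le2d$ on $Z$. Let $\gamma\subset\Omega_n$ join $a,b\in Z$, where $u(a)\neq u(b)$. We claim that $|u(a)-u(b)|\le\int_\gamma\rho_n\,d\ell$.

If $\ell(\gamma)<d_n(a)/4$, then $\gamma\subset\Omega$ and $|u(a)-u(b)|\le\ell(\gamma)$. Otherwise, unless \eqref{triv} applies, $\gamma$ follows one of the chosen channels $\Gamma$.

If $\Gamma$ is thin, Lemma \ref{l:key} with $c_Q=r_Q^{-s}/L(\Gamma)$ gives $12\Lambda\int_\gamma h_n\,d\ell\ge2$, which suffices. If $\Gamma$ is not thin, the polygonal line from $(W_1)$ has resistance at most $L(\Gamma)<M_n$. By the definition of $M_n$, its length exceeds $\frac12|u(a)-u(b)|$. Lemma \ref{l:key} with $c_Q=1$ then gives
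\[
|u(a)-u(b)|\le2\sum_{Q\in\W_n(\Gamma)}r_Q\le12\Lambda\int_\gamma k_n\,d\ell .
\]
This proves the claim. Let $v_n:\Omega_n\to[-1,1]$ be the extension of $u|_Z$ given by Lemma \ref{l:ext} for the weight $\rho_n$.

\smallskip\noindent\textbf{Step 3. Gluing.}
Given a compact set $E\subset\Omega$, choose $\varphi\in C_0^\infty(\Omega;[0,1])$ equal to $1$ near $E$, and $\tau>0$ with $\operatorname{supp}\varphi\subset\{d\ge2\tau\}$. Take for $Z$ a $\delta$-net of $\operatorname{supp}\varphi$, with $\delta<\tau$. By \eqref{locb}, $|v_n-u|\le(C(\tau)+1)\delta$ on $\operatorname{supp}\varphi$ for large $n$. We fix $\delta$ so that $(C(\tau)+1)\delta\|\nabla\varphi\|_\infty\le1$.

The function $u_n=\varphi u+(1-\varphi)v_n$ belongs to $W^{1,p}(\Omega_n)$ and equals $u$ near $E$. It satisfies $|u_n|\le1$ and $|\nabla u_n|\le2+\rho_n$. By (V), $|\Omega_n\setminus E|\to|\Omega\setminus E|$. So \eqref{norms} and H\"older's inequality give
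\[
\limsup_{n\to\infty}\|u_n-u\|_{\LL}\le C|\Omega\setminus E|^{1/(2p)},
\]
with $C$ independent of $E$. It remains to let $E$ exhaust $\Omega$.
\end{proof}

\subsection{The stability criterion}
Condition (R) is necessary without any assumption on the geometry of the sets.

\begin{proposition}\label{p:nec}
If $\Omega_n\Hc\Omega$, then $(M_1)$ implies {\rm(R)}.
\end{proposition}
\begin{proof}
Suppose that, along a subsequence, curves $\gamma_n\subset\Omega_n$ join $a,b\in\Omega$ and satisfy $R_n(\gamma_n)\le M$ and $\ell(\gamma_n)\le t<t'<\lambda_\Omega(a,b)$. The function $u=\min\{\lambda_\Omega(a,\cdot),t'\}$ satisfies $|\nabla u|\le1$, $u(a)=0$ and $u(b)=t'$. Let $u_n\to u$ as in $(M_1)$. Then $e_n=(|\nabla u_n|-1)^+\to0$ in $L^p(D)$.

By $(W_2)$, inscribe in $\gamma_n$ a polygonal line whose sides, of lengths $l_k$, lie in distinct cubes $Q_k\in\W_n$ of diameters $r_k\ge l_k$. The arc of $\gamma_n$ subtended by the $k$th side has an initial piece of length $l_k$, on which $d_n\le6r_k$. Hence
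\[
\sum_kl_k\le t,\qquad\sum_kl_kr_k^{-s}\le6^sM .
\]
Let $w_n=T_\theta u_n$, formed in $\Omega_n$. By Lemma \ref{l:av} and \eqref{av},
\[
|w_n(b)-w_n(a)|\le(1+\theta)\Big(t+C_\theta\sum_kl_kr_k^{-N/p}\|e_n\|_{L^p(Q_k^*)}\Big).
\]
We have $(l_kr_k^{-N/p})^q\le l_kr_k^{-s}$. By H\"older's inequality and bounded overlap, the sum is at most $CM^{1/q}\|e_n\|_{L^p}$, which tends to zero. Also $w_n\to T_\theta u$ at $a$ and $b$. Thus $|T_\theta u(b)-T_\theta u(a)|\le(1+\theta)t$. Letting $\theta\to0$ gives $t'\le t$, a contradiction.
\end{proof}

\begin{proposition}\label{p:area}
An admissible perturbation with $\sup_n\mathcal H^{N-1}(\partial\Omega_n)<\infty$ satisfies {\rm(V)}.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $N\ge2$ and $1<p<\infty$. Let $\Omega_n\in\mathcal T_{m,\kappa}(D)$, with $m$ and $\kappa$ fixed, and let $\Omega_n\Hc\Omega$. Then the perturbation is admissible. For it, and for every admissible perturbation, the following statements hold.
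\begin{enumerate}
\item[(i)] If $p\le N$, the spaces $W^{1,p}(\Omega_n)$ Mosco converge to $W^{1,p}(\Omega)$ if and only if $|\Omega_n|\to|\Omega|$.
\item[(ii)] If $p>N$, they Mosco converge to $W^{1,p}(\Omega)$ if and only if $|\Omega_n|\to|\Omega|$ and {\rm(R)} holds.
\item[(iii)] If $\sup_n\mathcal H^{N-1}(\partial\Omega_n)<\infty$, they Mosco converge to $W^{1,p}(\Omega)$ whenever $p\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{th:top} gives admissibility with $S=\emptyset$. Statements (i) and (ii) follow from Lemma \ref{l:easy} and Propositions \ref{p:suff} and \ref{p:nec}. Statement (iii) follows from (i) and Proposition \ref{p:area}.
\end{proof}

\section{Mosco-stability of the control problem}\label{s5}

Again $p\ge2$. We give triplets $(\U,y,z)$ the product of the weak-$*$ topology of $L^\infty(D;\R^{N\times N})$ and the weak topologies of $\LL$ and $L^p(D)$. The following notion comes from \cite{KM}.

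\begin{definition}
Problem \eqref{0.1}--\eqref{0.4} is \emph{Mosco-stable} along $\Omega_n$ if every sequence of optimal triplets on $\Omega_n$ is relatively compact, its cluster points are optimal triplets on $\Omega$, and the minimal values converge to the minimal value on $\Omega$.
\end{definition}

Solutions of \eqref{ham} need not be unique. As in \cite{KM}, we therefore assume that they persist under perturbation:
\begin{enumerate}
\item[$(\mathfrak B)$] if $|\Omega_n\triangle\Omega|\to0$ and $y_n\to y$ in $L^p(D)$, then each $z\in\mathcal Z_\Omega(y)$ is the strong limit of some $z_n\in\mathcal Z_{\Omega_n}(y_n)$.
\end{enumerate}
By Proposition \ref{p:ham}, this holds when each $\mathcal Z_\Omega(y)$ is a singleton. By $(H_1)$, that is the case when $F(y,\cdot)$ is strictly monotone, as in the model example.

\begin{theorem}\label{th:ocp}
Let $p\ge2$, and let $\Omega_n$ be an admissible perturbation of $\Omega$, for instance an $H^c$-convergent sequence in $\mathcal T_{m,\kappa}(D)$. The following are equivalent.
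\begin{enumerate}
\item[(a)] Condition {\rm(V)} holds and, if $p>N$, so does {\rm(R)}.
\item[(b)] Problem \eqref{0.1}--\eqref{0.4} is Mosco-stable for all $f,g,z_d$ and all $B,F$ satisfying $(H_1)$--$(H_3)$ and $(\mathfrak B)$.
\item[(c)] There is $\U\in U_{ad}$ such that $y_{\Omega_n,\U}\rightharpoonup y_{\Omega,\U}$ in $\LL$ for every $f$.
\end{enumerate}
In this case the components $y$ and $z$ of any convergent subsequence of optimal triplets converge strongly.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By Theorem \ref{th:main}, Propositions \ref{p:ham} and \ref{p:state} apply. So every sequence of admissible triplets on $\Omega_n$ has a subsequence converging to an admissible triplet on $\Omega$. The convergence is strong in $y$ and $z$, so the costs converge too.

Conversely, let $(\U,y,z)$ be optimal on $\Omega$. Proposition \ref{p:state} and $(\mathfrak B)$ provide admissible triplets $(\U,y_{\Omega_n,\U},z_n)$ whose costs tend to $I_\Omega(\U,y,z)$. Thus $\limsup\min I_{\Omega_n}\le\min I_\Omega$. These two facts give (b) and the final assertion.

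(b)$\Rightarrow$(c). Take $B=0$, the model $F$, and $z_d=g$. Then all admissible triplets are optimal. Apply (b) to those with a fixed control $\U$.

(c)$\Rightarrow$(a). We argue as in \cite[Theorem 2.3]{DEP}. For $f=(1,0)$ the states are $\chi_{\Omega_n}$ and $\chi_\Omega$, which gives (V). Given $u\in W^{1,p}(\Omega)$, take $f_0=|u|^{p-2}u$ and $f_1=\U[(\nabla u)^{p-2}]\nabla u$, extended by zero. Then $y_{\Omega,\U}=u$, and $y_n=y_{\Omega_n,\U}$ satisfies
\[
\|y_n\|_\U^p=\int_D(f_0y_n+f_1\cdot\nabla y_n)\,dx\longrightarrow\|u\|_\U^p .
\]
By Remark \ref{r:diag}, $y_n\to u$ strongly. So $(M_1)$ holds, and Proposition \ref{p:nec} gives (R).
\end{proof}

The domain itself can now be treated as a control.

\begin{corollary}
Let $2\le p\le N$ and assume $(H_1)$--$(H_3)$. Fix $\Lambda\ge1$, $v>0$, and a function $\omega$ with $\omega(0+)=0$. Consider the open sets $\Omega\subset D$ of volume $v$ in which all pairs are $\Lambda$-channelled and $|\{0<d<t\}|\le\omega(t)$ for all $t>0$. If this class is nonempty, then $I_\Omega(\U,y,z)$ attains its minimum over these sets and their admissible triplets.
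\end{corollary}
\begin{proof}
Along a minimizing subsequence, $\Omega_n\Hc\Omega$ by the Arzel\`a--Ascoli theorem. For each $t>0$ and large $n$ we have $\Omega_n\setminus\Omega\subset\{0<d_n<t\}$, which gives (V). By Lemma \ref{l:closed} and Fatou's lemma, $\Omega$ belongs to the class. Now apply the first paragraph of the preceding proof.
\end{proof}

\section{Appendix}

\begin{remark}
Neither $(T_1)$ nor $(T_2)$ can be omitted from Theorem \ref{th:main}. The examples are variants of the Neumann sieve \cite{Mu}. Let $N=3$, $1<p\le3$ and $\Omega_n=(-1,1)^3\setminus(E_n\times\{0\})$, where $E_n\subset\R^2$ is one of the sets
\[
\{\sin n\pi x_1\ge0\}\cup\{\sin n\pi x_2\ge0\},\qquad\{x_1\le0,\ \sin n\pi x_2\ge0\}.
\]
In the first case $(T_2)$ holds uniformly in $n$. In the second, $\Omega_n$ is contractible. The limit $\Omega$ is the cube slit along $\{x_3=0\}$ or $\{x_1\le0,\ x_3=0\}$, respectively. Condition (V) holds, and the boundary areas are bounded.

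Nevertheless, $u=\min\{x_1,0\}\operatorname{sign}x_3$ violates $(M_1)$. If $u_n\to u$, the jumps of $u_n$ across $\{x_3=0\}$ converge in $L^p$ by the trace theorem. They vanish outside $E_n$, and $1-\chi_{E_n}$ has a strictly positive weak limit. So the jump of $u$ would vanish.
\end{remark}

\begin{remark}
Condition (R) is easy to test. Let $N=2<p$ and $0<w_n\le h_n\to0$. Consider the simply connected dumbbells
\[
\Omega_n=(-1,1)^2\setminus\{|x_1|\le h_n,\ |x_2|\ge w_n\}.
\]
The limit is the union of two rectangles, (V) holds, and shortcuts exist only between points of different rectangles. Any curve through the neck has resistance at least $2h_nw_n^{-s}$. Since $s<1$, a curve of bounded length along the axis attains this value up to a bounded term. So Mosco convergence holds exactly when $w_n/h_n^{p-1}\to0$. For related examples see \cite{DEP,EP}.
\end{remark}

\subsection{Proof of Proposition \ref{p:ham}}
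We use Browder's theorem \cite[Theorem 32.A]{Ze} in the following form. On a reflexive space, let $T$ be maximal monotone with $0\in T(z_0)$. Let $G$ be bounded, continuous and pseudomonotone, with $\langle G(z),z-z_0\rangle>0$ for large $\|z\|$. Then $0\in T(z)+G(z)$ for some $z$.

On $L^p(\Omega)$, take $z_0=g|_\Omega$, $T(z)=(\chi_\Omega B\chi_\Omega)^{-1}(z-z_0)$ and $G=\chi_\Omega F(y,\cdot)$. The multivalued map $T$ is maximal monotone by $(H_1)$, and $G$ has the required properties by $(H_2)$ and $(H_3)$. This gives a solution of \eqref{ham}.

For the second claim, put $F_n=F(y_n,z_n)$ and $\nu_n=\chi_{\Omega_n}F_n$. Then
\[
\langle F_n,z_n-\chi_{\Omega_n}g\rangle=-\langle\nu_n,B\nu_n\rangle\le0,
\]
so $z_n$ and $F_n$ are bounded by $(H_2)$. Along a subsequence, $z_n\rightharpoonup z$ and $F_n\rightharpoonup\mu$. Hence $\nu_n\rightharpoonup\nu=\chi_\Omega\mu$ and $z=\chi_\Omega(g-B\nu)$. The form $\langle\nu,B\nu\rangle$ is convex and continuous, so
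\[
\limsup\langle F_n,z_n\rangle\le\langle\nu,g\rangle-\langle\nu,B\nu\rangle=\langle\mu,z\rangle .
\]
By $(H_3)$, $z_n\to z$ strongly. Thus $\mu=F(y,z)$ and $z\in\mathcal Z_\Omega(y)$. \qed

\subsection{Proof of Proposition \ref{p:area}}
Suppose that (V) fails. Along a subsequence, $\chi_{\Omega_n}$ converges weakly-$*$ to a function $\vartheta$ with $\int_{\Omega^c}\vartheta\,dx>0$, and the measures $\mathcal H^{N-1}|_{\partial\Omega_n}$ converge weakly-$*$ to a finite measure $\mu$. Since $|S|=0$, we can choose $x_0\notin\Omega\cup S$ that is a density point of $\Omega^c$ and a Lebesgue point of $\vartheta$, with $\vartheta(x_0)>0$ and $\mu(B(x_0,r))=O(r^N)$. Let $\Lambda$ be given by Definition \ref{def:adm} for some $\eta<\dist(x_0,S)$.

Given $\varepsilon>0$, choose first $r\le1/(4\Lambda)$ small and then $n$ large. We can arrange that $B_0=B(x_0,r)$ misses $S_\eta$ and that
\begin{gather*}
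|\Omega_n\cap B_0|\ge\tfrac12\vartheta(x_0)|B_0|,\qquad\mathcal H^{N-1}(\partial\Omega_n\cap B_0)\le\varepsilon r^{N-1},\\
d_n\le\varepsilon r\quad\text{on }B(x_0,(4\Lambda+1)r).
\end{gather*}

Let $k=\lfloor\Lambda\rfloor+1$. Pick $a,b,w_1,\dots,w_k$ independently and uniformly in $B_0$, and put $\gamma_i=[a,w_i]\cup[w_i,b]$. A random segment meets a given set of diameter $t$ with probability at most $C(t/r)^{N-1}$. Indeed, if one endpoint is at distance $\varrho$ from a fixed point of the set, the conditional probability is at most $C(t/\varrho)^{N-1}$, and the mean of $\varrho^{1-N}$ is at most $Cr^{1-N}$. Covering $\partial\Omega_n\cap B_0$ by small sets, we find that the probability that some $\gamma_i$ meets $\partial\Omega_n$ is at most $Ck\varepsilon$.

Let $H$ be the hyperplane of points equidistant from $a$ and $b$. Almost surely, the curves $\gamma_i$ meet $H$ in single, distinct points. Hence
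\[
\Delta=\min_{i\ne j}\ \min_{x\in H}\ \max\{\dist(x,\gamma_i),\dist(x,\gamma_j)\}>0
\]
almost surely. The law of $\Delta/r$ depends only on $N$ and $k$. So for small $\varepsilon$ there is a configuration in which $a\in\Omega_n$, no $\gamma_i$ meets $\partial\Omega_n$, and $\Delta>\Lambda\varepsilon r$.

In this configuration the $k$ curves lie in $\Omega_n$ and have length at most $4r\le1/\Lambda$. Two of them therefore follow the same channel. That channel contains a point $x\in H$, and \eqref{follow} gives $|x-x_0|\le(4\Lambda+1)r$. By \eqref{follow} again, both curves pass within distance $\Lambda d_n(x)\le\Lambda\varepsilon r$ of $x$. This contradicts $\Delta>\Lambda\varepsilon r$. \qed

\end{document}
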